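\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[Nested attractors and firing rates]{Nested attractors and the firing rates of multiplicatively interacting point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the attractors of the Lotka--Volterra rate equation describe the long-time activity of a network of multiplicatively interacting point processes, a question raised by Cardanobile and Rotter. We consider bounded, non-degenerate rate equations whose recurrent dynamics consists of finitely many transitive sets, such as fixed points or limit cycles, each with a fixed set of active neurons and with no cycles of connections among them. For weak synapses, the attractors are exactly the possible outcomes in every subnetwork if and only if no subnetwork has two attractors with nested sets of active neurons. Nesting can destroy the prediction altogether. On an open set of four-neuron networks the rate equation has a globally attractive positive fixed point, and yet, at every synaptic strength, almost surely no neuron has a firing rate. For bounded, non-degenerate networks with negative definite or symmetric couplings, we prove that the attractive fixed points give the exact firing rates at every synaptic strength.
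\end{abstract}
\maketitle

\section{Introduction}

Rate equations are the usual tool for reasoning about recurrent networks of spiking neurons, and their attractors are read as the memories or decisions of the network. For the linear processes of Hawkes~\cite{Haw} the expected rates do solve a closed equation, but these processes cannot express inhibition. Cardanobile and Rotter~\cite{CR} proposed a model which can: a spike of unit $j$ multiplies the instantaneous rate $\lambda_a$ of neuron $a$ by a weight $w_{aj}>0$. Neglecting covariances, they arrived at the Lotka--Volterra system
\begin{equation*}
\frac{dy_a}{dt}=y_a\sum_j y_j\log w_{aj}.
\end{equation*}
Their simulations led to three conjectures. The possible asymptotic firing rates should be the locally attractive fixed points. A globally attractive fixed point should always be attained. The expected rates should converge accordingly. Agreement with Lotka--Volterra dynamics was later also observed for populations of integrate-and-fire neurons~\cite{LAR}.

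For weak synapses and a finite time horizon, the rate equation follows from the law of large numbers~\cite{Kur}. The conjectures concern infinite time. The logarithmic rate of a suppressed neuron falls linearly, so its return can take arbitrarily long, and meanwhile the active neurons make every rare fluctuation available to them. Some attractors are then abandoned, while others can be kept forever.

Here we show that the outcome is decided by a combinatorial property. Call two attractors \emph{nested} if all neurons active in one of them are active in the other. We assume throughout that the rate equation is bounded and non-degenerate, and prove the following.
\begin{enumerate}
\item Suppose that the recurrent dynamics consists of finitely many transitive sets, each with a fixed set of active neurons, and without cycles of connections. For weak synapses, the attractors describe the long-time activity of all subnetworks \emph{if and only if} no subnetwork has nested attractors (Theorem~\ref{main}). The number of neurons is arbitrary, and the attractors may be periodic or chaotic.
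\item Without this condition even the conjecture on globally attractive fixed points is false. It fails almost surely, for an open set of four-neuron networks, however weak the synapses are (Theorem~\ref{counter}).
\item For negative definite couplings, and for symmetric ones such as the winner-takes-all circuit of~\cite{CR}, all three conjectures hold at every synaptic strength (Theorem~\ref{classes}).
\end{enumerate}

The stability theory of nonlinear Hawkes processes~\cite{BM} needs fading memory and does not apply to this model. For rectified Hawkes processes, stationarity is undecidable~\cite{BK}. The closest results concern ecological diffusions. There, coexistence and extinction follow from conditions on the invasion rates of boundary measures~\cite{HN}. Classifications are known for three species~\cite{HNS} and for Volterra--Lyapunov stable interactions~\cite{RO}, and permanence survives small noise if it is certified by an average Lyapunov function~\cite{BHS}. Our criterion is instead necessary and sufficient, and refers only to the deterministic attractors.

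For weak synapses we combine Conley's Lyapunov functions~\cite{Con} and estimates of Freidlin--Wentzell type~\cite{FW} with an induction over subnetworks, which controls waiting times beyond every exponential scale. For arbitrary synapses we use induced chains and fluid limits~\cite{Mal,Dai}, and the invasion graph of Hofbauer and Schreiber~\cite{HS22}. Fluid methods were applied to inhibitory integrate-and-fire networks in~\cite{KMR,Pra}. Theorem~\ref{classes} is the counterpart for the present model of results in~\cite{KMR,RO}.

Section~\ref{sec:def} defines the process and states the main theorem. Section~\ref{sec:settle} shows how estimates on hitting times give convergence of empirical and expected rates. Section~\ref{sec:weak} proves the main theorem. Section~\ref{sec:strong} treats synapses of arbitrary strength and constructs the counterexample. We close with a discussion. Three technical derivations are given in the Appendix.

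\section{Definition of the process and the attractor principle}\label{sec:def}

\subsection{Networks and subnetworks}

Let $A$ be a finite set of neurons and $P$ a finite set of independent Poisson inputs with constant rates $\lambda_p$. A spike of $j\in A\cup P$ multiplies the rate of $a\in A$ by $\exp(\eps\ell_{aj})$. We call $\eps>0$ the \emph{synaptic strength}. The weights of~\cite{CR} correspond to $\eps=1$ and $\ell_{aj}=\log w_{aj}$.

We speed up time by $1/\eps$ and give each spike the mass $\eps$. Thus the count $N_j$ jumps by $\eps$ with intensity $\lambda_j/\eps$, and $N_a(t)/t$ is still the empirical firing rate. The vectors $\lambda$, $N$ and $V=\log\lambda$ are indexed by neurons only. With $L=(\ell_{aj})_{a,j\in A}$ we have
\begin{equation}\label{linear}
V(t)=v+LN(t)+X(t),\qquad X_a=\sum_{p\in P}\ell_{ap}N_p,
\end{equation}
where $v\in\R^A$ is the initial state. Define $b$ by $\E X(t)=bt$. The generator of $V$ is
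\begin{equation*}
\mathcal Gh(v)=\frac1\eps\sum_{j\in A\cup P}\lambda_j\big[h(v+\eps\ell_{\cdot j})-h(v)\big].
\end{equation*}

The \emph{subnetwork} $F\subseteq A$ is obtained by deleting the other neurons. For $T\subseteq F$, the process \emph{muted to $T$} runs the subnetwork $T$ and defines potentials $\tilde V_a$ for all $a\in F$ by~\eqref{linear}, with zero counts outside $T$. The subnetwork $F$ can be constructed so that it agrees with the muted process before the time $\zeta$ of its first spike outside $T$. Given the muted process, $\zeta$ has the hazard rate
\begin{equation}\label{hazard}
\frac1\eps\sum_{a\in F\setminus T}\exp\tilde V_a(t).
\end{equation}

We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|_p$ for the $L^p$ norm, $\rho(v)=1+|v|$, and $\tau_G$ for the hitting time of a set $G$ of states or of rates. Positive constants $C,c,\gamma$ may change from line to line and never depend on the initial state. Unless $\eps$ is declared fixed, they are uniform for $\eps$ in a bounded interval.

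\subsection{The rate equation}

Let $\varphi_t$ be the flow on $\R_+^A=[0,\infty)^A$ of
\begin{equation}\label{rate}
\dot y_a=y_a\,g_a(y),\qquad g(y)=b+Ly.
\end{equation}
The rate equation of the subnetwork $F$ is its restriction to the face $\R^F_+$. The following is assumed in the whole paper.

\begin{assum}\label{standing}
\begin{enumerate}[(a)]
\item \emph{Boundedness.} For every nonzero $x\ge0$ there is $a$ with $x_a>0$ and $(Lx)_a<0$.
\item \emph{Non-degeneracy.} All principal minors of $L$ are nonzero. Let $y^S$ be the vector that vanishes outside $S$ and solves $g_a(y^S)=0$ for $a\in S$, and put $g^S=g(y^S)$. If $y^S\ge0$, then $g^S_a\ne0$ for all $a\notin S$.
\end{enumerate}
\end{assum}

Part (a) is the classical condition for the solutions to be uniformly bounded for each input~\cite[\S15.2]{HS98}. It holds if $L$ is negative definite, and for all inhibitory networks with self-inhibition. Part (b) is generic. It implies that a nonnegative $y^S$ has support exactly $S$. We say that $T\subseteq F$ \emph{resists} $F$ if $g^T_a<0$ for all $a\in F\setminus T$.

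The next assumption is used only for Theorem~\ref{main}.

\begin{assum}\label{morse}
There are finitely many disjoint compact invariant sets, called basic sets, and a continuous function $f$ on $\R_+^A$ with these properties.
\begin{enumerate}[(a)]
\item The function $f$ is constant on each basic set and non-increasing along orbits, and $f(\varphi_1y)<f(y)$ outside the basic sets.
\item All points of a basic set $K$ have the same support, written $\supp K$.
\item Each basic set $K$ is the $\omega$-limit set of one of its points, or is asymptotically stable within $\R_+^{\supp K}$.
\end{enumerate}
\end{assum}

Part (a) is the usual way of saying that the basic sets carry all the recurrence and are not joined by a cycle of connecting orbits~\cite{Con,ACCL}. Fixed points and periodic orbits always satisfy (b) and (c). An \emph{attractor of $F$} is a basic set in $\R_+^F$ that is asymptotically stable within $\R_+^F$. Two distinct attractors $K,K'$ of $F$ are \emph{nested} if $\supp K\subseteq\supp K'$.

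On a basic set with support $S$ the vector $\log y_S$ is bounded, so $g_S(y)$ has time average zero. Hence every orbit in the set has time average $y^S$. This is the firing rate predicted by the rate equation.

\subsection{The attractor principle}

\begin{defi}\label{principle}
The subnetwork $F$ obeys the attractor principle if for every $\delta>0$ there is $\eps_0>0$ with the following property. For each $\eps<\eps_0$ and each initial state there is a random attractor $K$ of $F$, with support $S$, such that almost surely
\begin{enumerate}[(i)]
\item the neurons outside $S$ fire only finitely often, and $N(t)/t\to y^S$;
\item the set of times with $\dist(\lambda(t),K)<\delta$ has lower density at least $1-\delta$;
\end{enumerate}
and every attractor of $F$ occurs with positive probability.
\end{defi}

\begin{theo}\label{main}
Under Assumptions~\ref{standing} and~\ref{morse}, every subnetwork obeys the attractor principle if and only if no subnetwork has nested attractors. In that case also $\E\lambda(t)\to\E y^S$ as $t\to\infty$, for all sufficiently small $\eps$.
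\end{theo}

The limits in time are taken at fixed $\eps$, and the limiting rates contain no error term.

\section{Settling of the activity}\label{sec:settle}

All statements of this section apply to any subnetwork.

\subsection{A priori bounds}

\begin{prop}\label{apriori}
For every $q\ge1$ there is a continuous function $U\ge1$ of the rates, comparable to $1+|\lambda|^q$, with
\begin{equation}\label{drift}
\mathcal GU\le(C-c|\lambda|)U.
\end{equation}
The same bound holds for the derivative of $U$ along~\eqref{rate}. The process does not explode, and $\sup_t\E|\lambda(t)|^q\le C(1+|\lambda(0)|^q)$. There are a constant $\Lambda$ and a random variable $W\ge0$ such that
\begin{gather}
|N(t)|+|X(t)|+|V(t)-v|\le C(t+W)\quad\text{for all }t\ge0,\label{growth}\\
\P[W>x]+\P[\tau_{\{|\lambda|\le\Lambda\}}>x]\le C(1+|\lambda(0)|)e^{-cx}.\label{tails}
\end{gather}
\end{prop}

The proof is in Appendix~\ref{app:apriori}. By~\eqref{tails}, each $L^p$ norm of $W$ and of $\tau_{\{|\lambda|\le\Lambda\}}$ is $O(\rho(v))$. This lets us turn estimates in probability into moment bounds.

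\begin{prop}\label{iterate}
For every $C_1$ there are $\delta,C>0$ with the following property. Let $G$ be a Borel set, $D\ge1$ and $\rho_D(v)=D+|v|$. Suppose that from each $v$ with $|e^v|\le\Lambda$ the process enters $G\cup\{\rho_D\le\delta\rho_D(v)\}$ by time $C_1\rho_D(v)$ with probability at least $1-\delta$. Then $\|\tau_G\|_{12}\le C\rho_D(v)$ for all $v$.
\end{prop}

\begin{proof}
Split time into rounds. A round starting at $v$ first waits until $|\lambda|\le\Lambda$, reaching a state $v'$. It then runs until the entrance time in the hypothesis, but at most for time $C_1\rho_D(v')$, and ends at $v''$. By Proposition~\ref{apriori}, both $\rho_D(v')$ and the length of the round have $L^{12}$ norm $O(\rho_D(v))$. Given $v'$, we also have $\|\rho_D(v'')\|_{24}\le C\rho_D(v')$. For small $\delta$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E[\rho_D(v'')^{12};\,v''\notin G]\le C(\delta^{12}+\delta^{1/2})\rho_D(v)^{12}\le2^{-12}\rho_D(v)^{12}.
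\end{equation*}
So almost surely some round ends in $G$, and we stop there. The length of the $k$th round has $L^{12}$ norm at most $C2^{-k}\rho_D(v)$. Sum over $k$.
\end{proof}

\subsection{Recurrent subnetworks}

\begin{defi}
A finite random time $\Xi\ge\rho(v)+W$ is a settling time with outcome $S$ if no neuron outside $S$ fires after $\Xi$, and
\begin{equation*}
|V_S(t)|\le t^{1/4},\qquad|X(t)-bt|\le t^{3/4}\qquad\text{for all }t\ge\Xi.
\end{equation*}
For fixed $\eps$, a subnetwork settles on a family $\mathcal S$ if there are $\beta\in(0,1]$ and $C$ such that, from every $v$, it has a settling time with outcome in $\mathcal S$ and $\E\,\Xi^\beta\le C\rho(v)^\beta$.

A subnetwork is recurrent with constant $D\ge1$ if $\|\tau_{\{|\cdot|\le D\}}\|_{12}\le D\rho(v)$ for all $v$.
\end{defi}

The empty subnetwork counts as recurrent. The counts up to time $\Xi$ are $O(\Xi)$ by~\eqref{growth}. Solving the rows $S$ of~\eqref{linear} for $N_S$, we therefore obtain, for all $t\ge0$,
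\begin{equation}\label{star}
N(t)=ty^S+O(\Xi+t^{3/4}),\qquad V(t)=v+tg^S+O(\Xi+t^{3/4}).
\end{equation}
The second formula also holds for the potentials of muted neurons.

\begin{prop}\label{recurrent}
If $T$ is recurrent with constant $D$, it has a settling time with outcome $T$ and $\E\,\Xi\le CD^{24}\rho(v)$. In particular $y^T\ge0$.
\end{prop}

\begin{proof}
Let $t_0$ be the hitting time of the ball $\{|\cdot|\le D\}$, and $t_{j+1}$ the first time in this ball from $t_j+1$ on. Let $H_j$ be the maximum of $|V|$ on $[t_j,t_{j+1}]$. By~\eqref{growth}, $\|t_{j+1}-t_j\|_{12}\le CD^2$ and hence $\|H_j\|_{12}\le CD^2$. If $|V(t)|>t^{1/4}$ at a time $t\in[t_j,t_{j+1}]$, then $j\le t<H_j^4$. So the last such time is at most
\begin{equation*}
t_0+\sum_{j\ge0}H_j^4\,\mathbf 1\{H_j^4>j\},
\end{equation*}
whose mean is at most $D\rho(v)+CD^{24}(1+\sum_{j\ge1}j^{-2})$. The last time $\xi$ with $|X(t)-bt|>t^{3/4}$ has bounded mean, by Bernstein's maximal inequality on dyadic intervals. Add these two times to $\rho(v)+W$. The last claim follows from~\eqref{star}.
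\end{proof}

\subsection{Capture by a subnetwork}

Fix $\eps$, and let $T\subsetneq F$ be recurrent and resist $F$. By~\eqref{star}, the process muted to $T$ satisfies
\begin{equation*}
\tilde V_a(t)\le v_a-\gamma t+C\,\Xi\quad(a\in F\setminus T),\qquad\E\,\Xi\le C\rho(v_T).
\end{equation*}
The integral of the hazard~\eqref{hazard} is thus at most $C\exp(\max_{a\notin T}v_a+C\,\Xi)$. Since $\Xi\le2\E\,\Xi$ with probability at least $1/2$, there is a constant $C_T$ such that $\P_v[\zeta=\infty]$ is bounded away from zero on each of the sets
\begin{equation*}
G_T(h)=\Big\{v:\max_{a\in F\setminus T}v_a+C_T|v_T|\le h\Big\},\qquad h\in\R.
\end{equation*}
Every bounded set lies in one of them. After time $C(|v|+\Xi)$ the hazard is at most $Ce^{-\gamma t/2}$, so for all $v$
\begin{equation}\label{zeta}
\E_v[\zeta;\,\zeta<\infty]\le C\rho(v).
\end{equation}

\begin{prop}\label{capture}
Fix $\eps$. Let $\mathcal S$ be a family of recurrent proper subsets that resist $F$. Suppose that, for some $h$, the set $G=\bigcup_{T\in\mathcal S}G_T(h)$ satisfies $\E_v\tau_G\le C\rho(v)$ for all $v$. Then $F$ settles on $\mathcal S$, and from every state each member of $\mathcal S$ is the outcome with positive probability.
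\end{prop}

\begin{proof}
A round now waits for $G$, picks $T$ with $V\in G_T(h)$, and waits for the next spike outside $T$. It lasts forever with probability at least some $p>0$. Let $R_k$ be the value of $\rho$ at the start of round $k$, with $R_k=0$ if this round never starts. By~\eqref{growth} and~\eqref{zeta}, the conditional mean of $R_{k+1}$ is at most $CR_k$. For small $\beta$, H\"older's inequality gives
\begin{equation*}
\E R_{k+1}^\beta\le C^\beta(1-p)^{1-\beta}\,\E R_k^\beta\le(1-p/2)\,\E R_k^\beta.
\end{equation*}
For round $k$, let $s_k$ be the sum of the time needed to reach $G$, the settling time of the muted process started there, and $\zeta\mathbf 1\{\zeta<\infty\}$. Its conditional mean is at most $CR_k$. With $\xi$ as above, $\Xi=\rho(v)+W+\xi+\sum_ks_k$ is a settling time. Subadditivity and concavity of $x^\beta$ give $\E\,\Xi^\beta\le C\rho(v)^\beta$. The last claim holds because $\P_v[\zeta=\infty]>0$ for each $T$ and $v$.
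\end{proof}

\subsection{Expectations}

The process lives on a countable set which depends on $v$ and may be dense, so the usual convergence theorems for irreducible chains are not available. We compare it instead with a slightly accelerated copy of itself.

\begin{prop}\label{means}
Fix $\eps$. If there is almost surely a settling time, with outcome $S$, then $N(t)/t\to y^S$ almost surely and $\E\lambda(t)\to\E y^S$.
\end{prop}

\begin{proof}
The first claim is~\eqref{star}. Put $s=t^{1/3}$. On $\{\Xi\le t\}$ only neurons in $S$ fire after $t$, and $V_S(t+s)-V_S(t)=o(s)$. By~\eqref{linear}, $(N(t+s)-N(t))/s\to y^S$ in probability. These variables are bounded in $L^2$ by Proposition~\ref{apriori}. Hence
\begin{equation*}
\frac1s\int_0^s\E\lambda(t+r)\,dr\to\E y^S.
\end{equation*}
Multiply all intensities, including those of the inputs, by $1+h$ with $h=r/t$. The state at time $t$ then has the law of $V(t+r)$. On $[0,t]$, the relative entropy of the original path law with respect to the accelerated one is $h-\log(1+h)$ times the expected number of spikes. This is $O(r^2/t)$. By Pinsker's inequality, the laws of $V(t)$ and $V(t+r)$ are at total variation distance $o(1)$, uniformly in $r\le s$. The second moments of $\lambda$ are bounded, so $\E\lambda(t+r)-\E\lambda(t)\to0$ uniformly in $r\le s$.
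\end{proof}

\section{Network stability for weak synapses}\label{sec:weak}

In this section Assumption~\ref{morse} is in force and $\eps$ is small. ``With high probability'' means with probability tending to one as $\eps\to0$, uniformly over the initial states considered.

\subsection{Attractors of the rate equation}

For large $U_0$, Proposition~\ref{apriori} shows that every orbit enters the compact set $\{U\le U_0\}$, which contains the basic sets. So $f$ is bounded below. Replacing $f$ by $f+(U-U_0)^+$, we may assume that its sublevel sets are compact. Its values on basic sets are called \emph{critical}. By LaSalle's principle, every $\omega$-limit set lies in one basic set.

Call a basic set $K$ \emph{resting} if it is an attractor of the subnetwork $T=\supp K$. For $a\in F\setminus T$ consider
\begin{equation}\label{Z}
Z_a=V_a-L_{aT}L_{TT}^{-1}V_T,\qquad\text{whose drift is}\quad g_a^T+O(|\lambda_{F\setminus T}|).
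\end{equation}
This formula for the drift holds both for the process and for the rate equation. Near $K$, the difference $Z_a-V_a$ is bounded and the drift is within $|g_a^T|/2$ of $g^T_a$.

\begin{prop}\label{attr}
For a basic set $K$ with support $T\subseteq F$ the following are equivalent:
\begin{enumerate}[(i)]
\item $K$ is an attractor of $F$;
\item $f\ge f(K)$ near $K$ in $\R_+^F$;
\item $K$ is resting and $T$ resists $F$.
\end{enumerate}
In this case the inequality in (ii) is strict outside $K$.
\end{prop}

\begin{proof}
Under (ii) we have $f(y)>f(\varphi_1y)\ge f(K)$ for $y\notin K$ close to $K$, and Lyapunov's theorem gives (i). Under (i), $f$ decreases to $f(K)$ along nearby orbits, which gives (ii). If some $g^T_a>0$, then by~\eqref{Z} all orbits with $y_a>0$ leave a fixed neighbourhood of $K$. So (i) implies (iii).

Suppose that (iii) holds, but that there are points $x_k\to K$ with $f(x_k)<f(K)$. Their orbits cannot converge to $K$, so they reach a fixed small distance from $K$. Until then, by~\eqref{Z}, the coordinates outside $T$ grow at most by a constant factor. A limit of the exit points thus lies in $\R_+^T\setminus K$ and has $f\le f(K)$. This contradicts the strict inequality in the subnetwork $T$.
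\end{proof}

\subsection{Subexponential times}

The following estimates are derived in Appendix~\ref{app:short}. They are uniform up to the boundary of the orthant.

\begin{prop}\label{short}
Consider a subnetwork $F$, and levels $d<d'$ with $d$ not critical.
\begin{enumerate}[(a)]
\item For $t_0,\eta>0$ there is $c>0$ such that, from $\{f\le d\}$,
$$\P\Big[\sup_{t\le t_0}|\lambda(t)-\varphi_t\lambda(0)|>\eta\Big]\le e^{-c/\eps}.$$
\item There is $c>0$ such that, from $\{f\le d\}$, with high probability $f(\lambda(t))\le d'$ for all $t\le e^{c/\eps}$.
\item Let $\mathcal O$ be a neighbourhood of the union of the resting sets in $\R_+^F$, and let $\kappa>0$. From $\{f\le d\}$, with high probability $\lambda$ reaches $\mathcal O\cap\{f\le d'\}$ by time $e^{\kappa/\eps}$.
\end{enumerate}
\end{prop}

\subsection{Arbitrarily long waiting times}

A resting set that is not an attractor is left when a suppressed neuron returns. This can take much longer than $e^{c/\eps}$, so Proposition~\ref{short} does not suffice. The absence of nesting ensures that the active neurons come back to the same resting set after every large fluctuation.

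\begin{prop}\label{descent}
Suppose that no proper subnetwork of $F$ has nested attractors. Let $O$ be a neighbourhood of the union of the attractors of $F$, and let $\kappa>0$. Then for small $\eps$ and all $v$,
\begin{equation*}
\|\tau_O\|_{12}\le e^{\kappa/\eps}\rho(v).
\end{equation*}
\end{prop}

\begin{proof}
We use induction on $|F|$, the empty subnetwork being trivial. We may take $\kappa$ small. Put $D=e^{\kappa/4\eps}$. Let $K\subseteq\R_+^F$ be a resting set which is not an attractor of $F$. We first prove the following claim.

\emph{There are $\alpha>0$ and an open neighbourhood $O_K$ of $K$ such that from $O_K$, with high probability, the process reaches $\{f\le f(K)-\alpha\}$ by time $C(|v|+D^3)$.}

Let $T=\supp K$. Split $F\setminus T$ into $I=\{a:g_a^T>0\}$ and $J=\{a:g_a^T<0\}$. By Proposition~\ref{attr}, $I$ is not empty. The predicted waiting time is
\begin{equation*}
s(v)=\min_{a\in I}(-v_a/g_a^T).
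\end{equation*}

\paragraph{Exit.}
Choose $\delta$ so small that the closed $2\delta$-neighbourhood of $K$ meets no other basic set, that $V_T$ is bounded there, and that the statements after~\eqref{Z} hold there. On the compact shell $\{\delta\le\dist(\cdot,K)\le2\delta\}$ we have $f\circ\varphi_1\le f-3\alpha$ for some $\alpha>0$. Pick a non-critical $d\in(f(K),f(K)+\alpha)$ and put
$$O_K=\{\dist(\cdot,K)<\delta,\ f<d\}.$$
Let $\sigma$ be the first time at which $\dist(\lambda,K)\ge\delta$. Jumps are small, so $\lambda(\sigma)$ lies in the shell.

For small $\kappa$, Proposition~\ref{short}(b) shows that with high probability $f\le f(K)+\alpha$ up to time $D^3$. Applying Proposition~\ref{short}(a) at time $\sigma$, we find that with high probability
\begin{equation}\label{exit}
\sigma\le D^3\quad\text{implies}\quad f(\lambda(\sigma+1))\le f(K)-\alpha.
\end{equation}

\paragraph{Short wait.}
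Suppose $s(v)\le D^2$. Some $Z_a$ with $a\in I$ starts above $-CD^2$. Up to time $\sigma$ it is bounded above and has drift at least $\gamma$. Optional stopping gives $\E\sigma\le CD^2$. So $\sigma\le D^3$ with high probability, and~\eqref{exit} proves the claim.

\paragraph{Long wait.}
Suppose $s(v)>D^2$. If $\sigma\le D$, we use~\eqref{exit}. The martingale part of $Z$, stopped at $\sigma\wedge D$, has variance $O(D)$. So with high probability either $\sigma\le D$, or the state at time $D$ satisfies
\begin{equation*}
s\ge D^2/2,\qquad|V_T|\le C,\qquad V_a\le-\gamma D\quad(a\in J).
\end{equation*}
Restart the clock at such a state and consider the process muted to $T$.

Choose a compact neighbourhood $O'\subseteq O_K$ of $K$ in $\R_+^T$. Since $T$ has no nested attractors, $K$ is its \emph{only} attractor. By the induction hypothesis, the subnetwork $T$ satisfies
\begin{equation}\label{IH}
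\|\tau_{O'}\|_{12}\le D^{1/100}\rho(v_T).
\end{equation}
Thus $T$ is recurrent with constant $D^{1/100}$, and Proposition~\ref{recurrent} gives $\E\,\Xi\le D^{1/4}$ whenever $|v_T|\le C$. By~\eqref{star}, with high probability
\begin{equation}\label{Jbound}
\tilde V_a(t)\le-\gamma(D+t)\qquad\text{for all }t\ge0,\ a\in J.
\end{equation}

We follow the neurons in $I$ in stages. A stage that starts with predicted waiting time $s$ runs for time $s/2$, and then until the rates of $T$ lie in $O'$. It \emph{succeeds} if the settling time of $T$, counted from the start of the stage, and the duration of the second part are both at most $s^{3/4}$. If the first condition holds, then $|\tilde V_T|\le s^{1/4}$ at the end of the first part. For $s\ge D^2/2$, Markov's inequality and~\eqref{IH} therefore bound the conditional probability of failure by
\begin{equation*}
D^{1/4}s^{-3/4}+2D^{1/100}s^{-1/2}\le s^{-1/4}.
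\end{equation*}
By~\eqref{star}, a successful stage keeps $\tilde V_a\le-\gamma s$ for all $a\in I$, and replaces $s$ by $s/2+O(s^{3/4})$.

Stop after the first stage that ends with $s\le D^2$. The values of $s$ decrease geometrically along successful stages, and every stage starts with $s\ge D^2/2$. So the total probability of failure is $O(D^{-1/2})$, however large the first value of $s$ is. If all stages succeed, their total duration is $O(|v|+D)$. Together with~\eqref{Jbound}, the integral of the hazard~\eqref{hazard} is then at most
\begin{equation*}
\frac C\eps\Big(e^{-\gamma D}+\sum_{\text{stages}}se^{-\gamma s}\Big)=o(1).
\end{equation*}
With high probability, the true process thus agrees with the muted one throughout. At the end $\lambda_T\in O'$ and all other rates are $o(1)$. So $\lambda\in O_K$ and $s\le D^2$. The case of a short wait now completes the proof of the claim.

\paragraph{Descent.}
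Take one $\alpha$ for all such $K$, so small that no level $f(K)-\alpha$ is critical. For each attractor $K$ of $F$, let $O_K\subseteq O$ be a neighbourhood of $K$. Shrink all the sets $O_K$ so that $|f-f(K)|<\alpha/2$ on $O_K$.

Start with $|\lambda|\le\Lambda$. By Proposition~\ref{short}(c), with high probability some $O_K$ is reached by time $D$. If $K$ is not an attractor of $F$, apply the claim, and then Proposition~\ref{short}(c) with $d=f(K)-\alpha$ and $d'=f(K)-\alpha/2$. The process reaches a set $O_{K'}$ with $f(K')<f(K)$. There are finitely many basic sets, so a bounded number of repetitions leads to $O$.

By~\eqref{growth} and~\eqref{tails}, with high probability $|V(t)|\le|v|+C(t+D)$ for all $t$. Hence with high probability $\tau_O\le C_1(|v|+D^3)$, where $C_1$ does not depend on $\eps$. Proposition~\ref{iterate} gives $\|\tau_O\|_{12}\le C(|v|+D^3)\le D^4\rho(v)$.
\end{proof}

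\subsection{Proof of Theorem~\ref{main}}

\paragraph{Sufficiency.}
Suppose that no subnetwork has nested attractors. If $K$ is an attractor of $F$ with support $T$, it is the only attractor of $T$. By Proposition~\ref{descent}, $T$ is recurrent for small $\eps$. If $T=F$, then $F$ settles on $\{F\}$ by Proposition~\ref{recurrent}. Otherwise all attractors of $F$ have proper supports, which are distinct and resist $F$. A small neighbourhood of the attractors lies in $\bigcup_TG_T(h)$ for some $h$. Propositions~\ref{descent} and~\ref{capture} show that $F$ settles on these supports, each with positive probability. Proposition~\ref{means} gives part (i) of the principle and the convergence of the expected rates.

After settling, the rates outside $T$ tend to zero by~\eqref{star}, and $V_T$ agrees with the muted process started at some integer time. So it suffices to prove part (ii) for the subnetwork $T$, and for small $\delta$. By Proposition~\ref{attr}, the minimum of $f$ on the shell $\{\delta\le\dist(\cdot,K)\le2\delta\}$ exceeds $f(K)$. Proposition~\ref{short}(b) then gives a neighbourhood $O'$ of $K$ from which the process stays within distance $\delta$ of $K$ for time $e^{c/\eps}$, with probability at least $1/2$. After an exit, the time to return to $O'$ has conditional $L^2$ norm at most $e^{c/2\eps}$, by Proposition~\ref{descent}.

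If there are infinitely many exits, we apply the strong law for martingale differences. For large $k$, the first $k$ sojourns last at least $ke^{c/\eps}/3$ in total, and the first $k$ returns at most $2ke^{c/2\eps}$. This proves (ii).

\paragraph{Necessity.}
Let $K,K'$ be nested, with $\supp K\subseteq S=\supp K'$. Both are attractors of the subnetwork $S$. Suppose that $S$ obeys the principle. Choose $\delta<1/2$ so small that the $\delta$-neighbourhoods $B$ of $K$ and $B'$ of $K'$ are disjoint, and that $B'$ is bounded in logarithmic coordinates. Fix $\eps<\eps_0$.

Since $K'$ occurs with positive probability, the measures $t^{-1}\int_0^t\P_v[V(s)\in\cdot\,]\,ds$ have a nonzero vague limit point $\pi$. The process is non-explosive and has continuous jump rates, so its semigroup preserves bounded continuous functions. It follows that $\pi$ is subinvariant, and therefore invariant, because it is finite. By the ergodic theorem for stationary Markov processes, for $\pi$-almost every initial state the fraction of time spent in $B'$ has a non-random limit. But the principle makes this limit at least $1-\delta$ with positive probability, and at most $\delta$ with positive probability. This is a contradiction. \qed

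\medskip

One can say which attractor is lost. Let $F$ be a minimal subnetwork with nested attractors, so that one of them has full support. Suppose that some attractor of $F$ has smaller support, as is always the case when the attractors are fixed points. Proposition~\ref{descent} still applies to $F$. Small neighbourhoods of attractors with full support are bounded sets of states, so Proposition~\ref{capture} applies to the proper supports. Thus, for small $\eps$, the attractors with full support are almost surely abandoned for good, from every initial state.

\section{Network stability for synapses of arbitrary strength}\label{sec:strong}

We now fix any $\eps>0$ and drop Assumption~\ref{morse}.

\subsection{Large-scale motion of the potentials}

\begin{defi}
Recursively in $|T|$, call $T$ viable if $y^T\ge0$ and no viable proper subset of $T$ resists $T$. Let $\mathcal S(F)$ be the family of viable subsets of $F$ that resist $F$.

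A path in $F$ is an absolutely continuous function $u$ from a time interval to $(-\infty,0]^F$ such that, for almost every $t$, there is a viable $T\subseteq F$ with $u_T(t)=0$ and $\dot u(t)=g^T_F$. We call $F$ tame if there is $C$ such that every path starting at time $0$ is affine after time $C|u(0)|$.
\end{defi}

The velocity of a path determines $T$, because $g_a^T=0$ exactly for $a\in T$.

\begin{prop}\label{fluid}
Suppose that every proper subnetwork $F'$ of $F$ settles on $\mathcal S(F')$. Take initial states with $|e^v|\le\Lambda$ and $r=|v|\to\infty$. Then the processes $V(r\,\cdot)/r$ are tight, and every weak limit $u$ is almost surely a path until it first reaches the origin.
\end{prop}

\begin{proof}
Write $V(rt)/r=v/r+\int_0^tg(\lambda(rs))\,ds+M(rt)/r$ with a martingale $M$. The second moments of $\lambda$ are bounded. So the last term vanishes locally uniformly in probability, and the integral is locally bounded in mean in the Sobolev space $H^1$. This gives tightness and absolute continuity. The same moment bound gives $u\le0$.

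Fix $t$, a set $F'\subsetneq F$ and $\alpha>0$. Consider the event that $|V_{F'}(rt)|<\delta r$ and $V_a(rt)<-\alpha r$ for all $a\notin F'$. Mute to $F'$ at time $rt$. For large $r$, with conditional probability at least $1-C\delta^{\beta/2}$, the settling time is at most $\sqrt\delta\,r$. By~\eqref{star}, the increments of $\tilde V$ over times $hr$ with $h\le c\alpha$ are then $hrg^T+O(\sqrt\delta\,r)$, for one $T\in\mathcal S(F')$. For small $c$ and $\delta$ the muted potentials stay below $-\alpha r/2$, so the true process agrees with the muted one with probability $1-o(1)$.

Let $r\to\infty$, using the portmanteau theorem for open sets, and then let $\delta\to0$. Almost surely on $\{u_{F'}(t)=0,\ u_a(t)<-\alpha\text{ for }a\notin F'\}$, the function $u$ is affine on $[t,t+c\alpha]$ with velocity $g_F^T$ for some $T\in\mathcal S(F')$. Taking rational $\alpha$ and applying Fubini's theorem completes the proof.
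\end{proof}

\begin{prop}\label{tame}
If all subnetworks of $F$, including $F$, are tame, then $F$ settles on $\mathcal S(F)$, and from every state each outcome has positive probability. If $F$ is also viable, it is recurrent.
\end{prop}

\begin{proof}
Use induction on $|F|$. Choose $C_1$ large, and consider a path with $|u(0)|=1$ that avoids the origin on $[0,C_1]$. Its last affine piece starts by time $C$ and has velocity $g_F^T$, with $T\subsetneq F$ viable and $u_T=0$. Since $u\le0$ and $C_1$ is large, $T$ resists $F$. Thus $u_T(C_1)=0$ and all other coordinates of $u(C_1)$ are negative.

Let $\delta$ be given by Proposition~\ref{iterate}. By Proposition~\ref{fluid}, the hypothesis of Proposition~\ref{iterate} holds with $D=1$ and
\begin{equation*}
G=\{|v|\le r_0\}\cup\bigcup_{T\in\mathcal S(F),\,T\ne F}G_T(0),
\end{equation*}
provided $r_0$ is large. If $\mathcal S(F)$ contains a proper subset, then $F$ is not viable, and Proposition~\ref{capture} applies. Otherwise $F$ is recurrent. By Proposition~\ref{recurrent} it settles on $\{F\}$ and $y^F\ge0$, so $F$ is viable.
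\end{proof}

Following~\cite{HS22}, but keeping only the viable sets as vertices, draw an edge $T\to T'$ between distinct sets if
\begin{equation*}
g_a^T>0\quad(a\in T'\setminus T),\qquad g_a^{T'}<0\quad(a\in T\setminus T').
\end{equation*}
Since $T$ is viable, $T'\setminus T$ is then not empty. If a path turns from velocity $g_F^T$ to $g_F^{T'}$, then $u_{T\cup T'}=0$ at the turn, and $u\le0$ forces $T\to T'$.

\begin{prop}\label{acyclic}
If the graph on the viable subsets of each $F'\subsetneq F$ is acyclic, then paths in $F$ are locally piecewise affine away from the origin. If the graph on the viable subsets of $F$ is acyclic, then all paths in $F$ are piecewise affine and $F$ is tame.
\end{prop}

\begin{proof}
Use induction on $|F|$. Suppose that $u(t)\ne0$, and let $F'$ be the set of its zero coordinates. Near $t$, the function $u_{F'}$ is a path in $F'$ and determines the velocity of $u$. This gives the first claim.

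If the graph of $F$ is acyclic, each component of $\{u\ne0\}$ has at most $2^{|F|}$ affine pieces. A component that begins at the origin begins with a set $T$ resisting $F$. No edge leaves such a set, so the path never turns again. Hence $\{u=0\}$ is empty or an interval, and $u$ is piecewise affine with at most $2^{|F|}$ pieces. Each piece that ends in a turn has an increasing coordinate. Its duration is therefore at most $C$ times the value of $|u|$ at its start. This proves tameness.
\end{proof}

\subsection{Negative definite and symmetric networks}

\begin{theo}\label{classes}
Let Assumption~\ref{standing} hold. Suppose that $L$ is symmetric, or that $\Delta L+L^\top\Delta$ is negative definite for some positive diagonal matrix $\Delta$. Then, for every $\eps>0$ and every initial state, $N(t)/t$ converges almost surely to an asymptotically stable fixed point of~\eqref{rate}. Each such fixed point is the limit with positive probability, and $\E\lambda(t)$ converges to the mean of the limit.
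\end{theo}

\begin{proof}
Both hypotheses pass to subnetworks. By Propositions~\ref{tame} and~\ref{means}, it suffices to prove tameness and to identify $\mathcal S(F)$.

In the second case, $F$ has a unique fixed point $y^S\ge0$ with $g^S_F\le0$. It is asymptotically stable and attracts all positive orbits~\cite[\S15.3]{HS98}. Put $p=\Delta y^S$. For viable $T\ne S$ and $x=y^S-y^T$,
\begin{equation*}
p\cdot g^T=-x\cdot\Delta Lx-y^T\cdot\Delta g^S>0,
\end{equation*}
whereas $p\cdot g^S=0$. Along a path, $p\cdot u$ is thus non-decreasing and nonpositive. It grows at a rate bounded below as long as it is negative, since the set $S$ can be used only when $u_S=0$. So it vanishes by time $C|u(0)|$, and from then on the velocity is $g^S_F$. Hence $F$ is tame. The family $\mathcal S(F)$ is nonempty by Proposition~\ref{tame}, and so equals $\{S\}$.

In the symmetric case, each edge $T\to T'$ satisfies
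\begin{equation*}
b\cdot y^{T'}-b\cdot y^T=y^{T'}\cdot g^T-y^T\cdot g^{T'}>0.
\end{equation*}
So the graph is acyclic and all subnetworks are tame. The eigenvalues of the Jacobian at $y^T\ge0$ are the $g_a^T$ with $a\notin T$, and those of $\mathrm{diag}(y^T_T)L_{TT}$. Thus $y^T$ is asymptotically stable exactly if $T$ resists $F$ and $L_{TT}$ is negative definite. These points are also exactly the local maxima on $\R_+^F$ of
$$Q(y)=b\cdot y+\tfrac12\,y\cdot Ly.$$

It remains to show that a set $F$ with $y^F\ge0$ is viable exactly if $L_{FF}$ is negative definite. By induction, its viable proper subsets that resist $F$ correspond to the local maxima of $Q$ on the boundary. If $L_{FF}$ is negative definite, there are none, by strict concavity. Otherwise $Q$ has no interior local maximum. It does have a global maximum, because it increases along orbits and all orbits enter one compact set. This maximum lies on the boundary, so $F$ is not viable.
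\end{proof}

\subsection{A globally stable network without firing rates}

Consider the inhibitory network
\begin{equation}\label{example}
L=-\begin{pmatrix}1&1&3&0\\0&1&3&0\\1&0&1&2\\1&0&0&1\end{pmatrix},\qquad
b=\begin{pmatrix}2\\1\\1+10\eta\\1+\eta\end{pmatrix}.
\end{equation}
For small $\eta>0$ it has the positive fixed point $(1,\,1-24\eta,\,8\eta,\,\eta)$.

\begin{theo}\label{counter}
For every sufficiently small $\eta>0$, the following holds for all $(L,b)$ in a neighbourhood of~\eqref{example}.
\begin{enumerate}[(a)]
\item The rate equation has an asymptotically stable positive fixed point that attracts every positive solution.
\item For every $\eps>0$, all Poisson inputs with mean $b$ and every initial state, almost surely none of the four ratios $N_a(t)/t$ converges.
\end{enumerate}
\end{theo}

Part (a) is derived in Appendix~\ref{app:global}. We prove (b). The argument uses only strict inequalities among the parameters, so it covers a neighbourhood of~\eqref{example}. We write $12$ for $\{1,2\}$, and so on.

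\paragraph{Fixed points.}
All principal minors of $-L$ equal $1$, except those of $13$ and $134$, which are $-2$ and $4$. The proper subsets with $y^T\ge0$ are listed below. For each of the others, $y^T$ has a strictly negative entry.
\begin{equation*}
\begin{array}{c|l@{\qquad}c|l}
T&g^T&T&g^T\\\hline
\emptyset&(2,\,1,\,1+10\eta,\,1+\eta)&12&(0,\,0,\,10\eta,\,\eta)\\
1&(0,\,1,\,-1+10\eta,\,-1+\eta)&24&(1,\,0,\,-1+8\eta,\,0)\\
2&(1,\,0,\,1+10\eta,\,1+\eta)&124&(0,\,0,\,8\eta,\,0)\\
3&(-1-30\eta,\,-2-30\eta,\,0,\,1+\eta)&13&(0,\,-\frac12+15\eta,\,0,\,\frac12-14\eta)\\
4&(2,\,1,\,-1+8\eta,\,0)&123&(0,\,0,\,0,\,\eta)
\end{array}
\end{equation*}
So Assumption~\ref{standing} holds. All these sets are viable except $13$ and $123$, which are resisted by $3$. Among the eight viable ones, no edge enters $\emptyset$, and $2$ is entered only from $\emptyset$. The only edge from $24$ leads to $124$, and none leaves $124$. The edges between the remaining four sets are
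\begin{equation}\label{cycle}
3\to4\to1\to12\to3.
\end{equation}
This is the only cycle, and it involves all four neurons. By Propositions~\ref{acyclic} and~\ref{tame}, every proper subnetwork $F$ settles on $\mathcal S(F)$.

The last edge of~\eqref{cycle} comes from nesting. In the subnetwork $123$, the Jacobian at $y^{123}$ has two eigenvalues near $-1$ and a negative determinant. So both $y^3$ and $y^{123}$ are asymptotically stable there. But $\mathcal S(123)$ contains only the set $3$, so the spiking subnetwork always abandons $y^{123}$.

\paragraph{The expanding polygon.}
Start at $u^0=(0,0,0,-1)$ and follow~\eqref{cycle}. In phase $k$ the zero coordinates of $u^k$ form a set $F_k$, and $\mathcal S(F_k)$ has a single member $T_k$. We move with velocity $g^{T_k}$ until the coordinate $a_k$ reaches zero. Up to $O(\eta)$ in the last column, this gives
\begin{equation*}
\begin{array}{c|c|c|c|l}
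k&F_k&T_k&a_k&u^{k+1}\\\hline
0&123&3&4&(-1,\,-2,\,0,\,0)\\
1&34&4&1&(0,\,-3/2,\,-1/2,\,0)\\
2&14&1&2&(0,\,0,\,-2,\,-3/2)\\
3&12&12&3&(0,\,0,\,0,\,-13/10)
\end{array}
\end{equation*}
The zeros are exact. So $F_{k+1}=T_k\cup\{a_k\}$, with $F_4=F_0$, and $u^4=\mu u^0$ with $\mu>5/4$. From now on $\eta$ is fixed.

\paragraph{One lap of the process.}
Let $\theta$ be small and $r\ge\theta^{-4}$. Suppose that
\begin{equation}\label{corner}
v=ru^k+O(\theta r),\qquad\rho(v_{F_k})\le\theta^2r.
\end{equation}
Mute to $F_k$, and stop when the potential of $a_k$ first exceeds $-r^{1/3}$. With probability at least $1-C\theta^\beta$ the settling time is at most $\theta r$. Then~\eqref{star} shows that the muted process follows the $k$th side of the polygon, scaled by $r$ in space and time, with error $O(\theta r)$.

The neurons outside $F_k$ have potentials at most $-r^{1/3}$ before the stopping time. So the true process agrees with the muted one, except with probability $Cr\exp(-r^{1/3})\le C\theta^\beta$. At the stopping time $|V_{T_k}|\le Cr^{1/4}$, and therefore $\rho(V_{F_{k+1}})\le r^{1/2}\le\theta^2r$. Thus~\eqref{corner} holds with $k+1$ in place of $k$.

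After four phases we have $r':=-V_4\ge6r/5$ and $\rho(V_{123})\le(r')^{1/2}$. The next lap can therefore be run with $r'$ and $\theta'=(r')^{-1/4}$. The failure probabilities of successive laps have sum $O(\theta^\beta)$. For a small fixed $\theta$, all laps succeed with probability at least $1/2$ from every state in
\begin{equation*}
G_0=\{v:\ v_4\le-\theta^{-4},\ \rho(v_{123})\le\theta^2|v_4|\}.
\end{equation*}

On this event each phase lasts at least a fixed fraction of the time elapsed before it. By~\eqref{star}, the empirical rate during the phase is $y^{T_k}+o(1)$. Every neuron belongs to some $T_k$ and is missing from another. Hence the event $E$ that none of the ratios $N_a(t)/t$ converges has probability at least $1/2$ from $G_0$.

\paragraph{Arbitrary initial states.}
No viable proper subset resists the whole network. So, away from the origin, each affine piece of a path lasts at most $C$ times the value of $|u|$ at its start. A path with nine pieces contains the cycle~\eqref{cycle}. By Proposition~\ref{acyclic}, within time $C_1|u(0)|$ every path therefore reaches the origin or makes the turn $12\to3$. At this turn it is a positive multiple of $u^0$. Propositions~\ref{fluid} and~\ref{iterate} show that, for large $r_0$, the process almost surely reaches $G_0\cup\{|v|\le r_0\}$ from every state.

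Let $y^*$ be the positive fixed point. Given $r$, the vector $x=ty^*+rL^{-1}u^0$ is positive for large $t$, and $Lx+bt=ru^0$. Round the counts $x_a$ and $t\lambda_p$ to multiples of $\eps$. This yields a finite sequence of spikes with displacement $ru^0+O(1)$, which for large $r$ takes $\{|v|\le r_0\}$ into $G_0$. The probability of this sequence is bounded below on $\{|v|\le r_0\}$.

Hence $\inf_v\P_v[E]>0$. The event $E$ is invariant under time shifts, so L\'evy's zero--one law gives $\P_v[E]=1$. \qed

\section{Discussion and outlook}

\subsection{Summary}

The rate equation was originally obtained by neglecting covariances. Its fixed points nevertheless give exact firing rates whenever the network settles, because~\eqref{linear} is linear in the spike counts. The real question is which states are selected. Under Assumptions~\ref{standing} and~\ref{morse} and for weak synapses, nesting is the only obstruction to selecting exactly the attractors in all subnetworks. The condition has to be checked in the subnetworks too. In~\eqref{example} a nested pair among three neurons removes the firing rates of a network whose rate equation is globally stable.

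\subsection{Heteroclinic cycles}

Sequential switching with growing dwell times is usually explained by an attracting heteroclinic cycle of the rate equation~\cite{ML}. In Theorem~\ref{counter} it occurs although every positive solution converges. Rate equations that have heteroclinic cycles of their own lie outside Theorem~\ref{main}. It would be interesting to extend the criterion to repelling cycles.

\subsection{Stronger synapses}

We have not estimated the threshold $\eps_0$ in Theorem~\ref{main}. Proposition~\ref{tame} shows that for networks whose subnetworks are all tame, the set of possible rates does not depend on $\eps$. Whether the attractor principle can hold for weak synapses while the predicted rates are lost for strong ones is left open here.

\appendix

\section{Derivation of the a priori bounds}\label{app:apriori}

Let $S$ be a nonempty set of neurons. By Assumption~\ref{standing}(a), no nonzero $x\ge0$ satisfies $L_{SS}x\ge0$. Ville's theorem of the alternative gives a probability vector $\theta^S$ on $S$ with $\theta^S\cdot\ell_{\cdot j}<0$ for all $j\in S$. After a small perturbation its support is exactly $S$. Put $m_S=\exp(q\,\theta^S\cdot v)$. Since $(e^{\eps x}-1)/\eps$ increases with $\eps$,
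\begin{equation}\label{monomial}
\mathcal Gm_S\le m_S\Big(C-c\max_{j\in S}\lambda_j+C\max_{j\notin S}\lambda_j\Big),
\end{equation}
uniformly for bounded $\eps$, where $j$ ranges over neurons. The limit $\eps\to0$ gives the same bound along the rate equation.

Let $m=\max_a\lambda_a$ and $U_1=\sum_S\alpha_{|S|}m_S$, with $\alpha_1=1$ and further positive coefficients to be chosen. Then $m^q\le U_1\le Cm^q$. Fix a small $\delta$, and call $S$ \emph{heavy} if $\alpha_{|S|}m_S\ge\delta U_1$.

If $S$ is heavy and $|S|=k$, then $m_S\ge\delta m^q/\alpha_k$. So $\lambda_a\ge\delta_km$ for all $a\in S$, where $\delta_k\in(0,\delta]$ does not depend on $\alpha_{k+1},\alpha_{k+2},\dots$ If in addition $\lambda_j\ge\delta m$ for some $j\notin S$, then $m_{S\cup\{j\}}\ge\delta_k^qm_S$. This contradicts heaviness once we choose $\alpha_{k+1}>\alpha_k/(\delta\delta_k^q)$.

For heavy $S$, the bracket in~\eqref{monomial} is therefore at most $C-(c-C\delta)m$. The other sets contribute at most the fraction $2^{|A|}\delta$ of $U_1$, and their brackets are at most $C+Cm$. For small $\delta$ we get $\mathcal GU_1\le(C-cm/2)U_1$. Since $m\le1+U_1$, the function $U=1+U_1$ satisfies~\eqref{drift}.

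Jump intensities are bounded on the sublevel sets of $U$, and $e^{-Ct}U$ is a local supermartingale. This excludes explosion. The inequality $\mathcal GU\le C-U$ gives the moment bound.

Now take $q=1$. For large $\Lambda$ we have $\mathcal GU\le-U$ on $\{|\lambda|>\Lambda\}$, so $\E\exp\tau_{\{|\lambda|\le\Lambda\}}\le U(\lambda(0))$. Let $\bar N=\sum_{j\in A\cup P}N_j$. One spike changes $U$ at most by a bounded factor. So~\eqref{drift} shows that
$$U(\lambda(t))\exp\big(c'(\bar N(t)-C't)\big)$$
is a supermartingale for small $c'$ and large $C'$. The maximal inequality gives~\eqref{tails} for $W=\sup_t(\bar N(t)-C't)$, and~\eqref{growth} follows from~\eqref{linear}.

\section{Derivation of Proposition~\ref{short}}\label{app:short}

\paragraph{Part (a).}
Write $V(t)=v+\int_0^tg(\lambda)\,ds+M(t)$, and stop when $|\lambda|$ exceeds a large constant. The martingale $M$ has jumps $O(\eps)$, and its predictable variation on $[0,t_0]$ is $O(\eps)$. By Bernstein's inequality, it exceeds any fixed level with probability at most $e^{-c/\eps}$. The map $v\mapsto g(e^v)$ is Lipschitz on sets that are bounded above. Gronwall's lemma now gives (a).

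\paragraph{Part (b).}
Since $d$ is not critical, the maximum of $f\circ\varphi_1$ on the compact set $\{f\le d\}$ is less than $d$. By (a), except with probability $e^{-2c/\eps}$ for some $c>0$, we have $f\le d'$ on $[0,1]$ and $f(\lambda(1))\le d$. Iterate $\lceil e^{c/\eps}\rceil$ times.

\paragraph{Part (c).}
We may take $\mathcal O$ open. A \emph{control} is a piecewise continuous function $\psi$ on a finite time interval, with $|\psi_a|\le1/2$. It drives the equation
\begin{equation}\label{control}
\dot y_a=y_a\Big(b_a+\sum_{j\in F}\ell_{aj}(1+\psi_j)y_j\Big)
\end{equation}
at the cost $\int\sum_ay_a\psi_a^2\,dt$. Let $\Omega_h$ be the set of points of $\R_+^F$ that can be driven into $\mathcal O$ at cost less than $h$. It is relatively open, and it contains every point whose orbit meets it.

We show that every basic set $K\subseteq\R_+^F$ lies in $\Omega_h$ for all $h>0$, by induction on $f(K)$. This is clear if $K$ is resting. Otherwise let $T=\supp K$. By Proposition~\ref{attr} there are points $z\in\R_+^T$ arbitrarily close to $K$ with $f(z)<f(K)$. Their orbits tend to lower basic sets, so they lie in every $\Omega_h$.

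Since $L_{TT}$ is invertible, the endpoint of an orbit segment of length one in $K$ can be moved by a small amount $\eta$ within $\R_+^T$ at cost $O(\eta^2)$. To do so, add a linear function of time to $\log y_T$ and solve~\eqref{control} for $\psi_T$. By Assumption~\ref{morse}(c), $K=\omega(x)$ for some $x\in K$. From any point of $K$, one such correction leads onto the orbit of $x$. Follow this orbit, and use a second correction to land on $z$. The cost is arbitrarily small, which completes the induction. It follows that $\Omega_h=\R_+^F$. By compactness, finitely many controls, of duration at most some $t_0$, serve all points of $\{f\le d'\}$.

Multiply the intensity of neuron $a$ by $1+\psi_a(t)$, until $\lambda$ leaves a thin tube around the solution of~\eqref{control}. Call the resulting law $\mathbb Q$. As in (a), the event $H$ of reaching $\mathcal O$ by time $t_0$ has $\mathbb Q[H]\ge1/2$ for small $\eps$. Since $(1+\psi)\log(1+\psi)-\psi\le\psi^2$, the relative entropy of $\mathbb Q$ with respect to $\P$ is at most $2h/\eps$. The entropy inequality gives $\P[H]\ge\frac14e^{-4h/\eps}$.

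We may assume that $\kappa$ is smaller than the constant in (b), so that with high probability the process stays in $\{f\le d'\}$ up to time $e^{\kappa/\eps}$. Take $h=\kappa/8$. With high probability, one of the $\lfloor e^{\kappa/\eps}/t_0\rfloor$ successive attempts succeeds. This proves (c).

\section{Derivation of the global stability}\label{app:global}

Let $(L,b)$ lie within $O(\eta)$ of the value of~\eqref{example} at $\eta=0$, and have a positive fixed point $y^*$. Then $y^*=y^0+O(\eta)$, where $y^0=(1,1,0,0)$. By Appendix~\ref{app:apriori}, all orbits eventually stay in a bounded set that does not depend on $\eta$. All constants below are independent of $\eta$.

\paragraph{Every positive orbit comes close to $y^0$.}
We have
$$\frac{d}{dt}\log\frac{y_4}{y_3}=y_3+y_4+O(\eta).$$
If $\liminf t^{-1}\int_0^ty_3\,ds$ exceeded $C\eta$, with $C$ large, then $y_4/y_3\to\infty$. This would force $y_3\to0$, a contradiction. So this lower limit is $O(\eta)$.

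Put $x_i=y_i-1$ and $R=y_1-\log y_1+y_2-\log y_2+y_4$. Then
\begin{equation*}
\dot R=-(x_1^2+x_1x_2+x_2^2+x_1y_4+y_4^2)+O(y_3+\eta)\le-c|y-y^0|^2+C(y_3+\eta),
\end{equation*}
because the quadratic form is positive definite. Since $R$ is bounded below, averaging over time gives $\liminf_{t\to\infty}|y(t)-y^0|^2\le C\eta$.

\paragraph{Orbits close to $y^0$ converge.}
Let $T=\{1,2\}$, $J=\{3,4\}$ and $B=L_{JT}L_{TT}^{-1}$. Now put $x=y_T-y_T^*$, $z=y_J-y_J^*$, and
\begin{equation*}
\tilde y_a=y_a\prod_{i\in T}(y_i/y_i^*)^{-B_{ai}},\qquad a\in J.
\end{equation*}
Then $|\tilde y-y_J|\le C|y_J||x|$ for $|x|\le1/2$, and
\begin{equation*}
\frac d{dt}\log\tilde y=\hat Lz,\qquad\hat L=L_{JJ}-BL_{TJ}=-\begin{pmatrix}1&2\\0&1\end{pmatrix}+O(\eta).
\end{equation*}
With $d_3=1$ and $d_4=4$, the quadratic forms of $\mathrm{diag}(d)\hat L$ and of $L_{TT}$ are negative definite. For a constant $k$, define
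\begin{align*}
H_0&=\sum_{i\in T}\Big(y_i-y_i^*-y_i^*\log\frac{y_i}{y_i^*}\Big)+k\sum_{a\in J}d_a\tilde y_a,\\
H&=H_0-k\sum_{a\in J}d_ay_a^*\log\tilde y_a.
\end{align*}
For $|x|\le1/2$, differentiation gives
\begin{equation*}
\dot H\le-c|x|^2+C(1+k|y_J|)\,|x||z|-ck|z|^2.
\end{equation*}
Fix $k$ large. On $\{|x|\le1/2,\ |y_J|\le1/k\}$ we then have
\begin{equation*}
\dot H\le-c|y-y^*|^2,\qquad\dot H_0\le-c|y-y^*|^2+C\eta.
\end{equation*}
Choose $h>0$, independently of $\eta$, so that $\{H_0\le h\}$ lies in this region. For small $\eta$, the distance $|y-y^*|$ is bounded below on $\{H_0=h\}$. So $\{H_0\le h\}$ is forward invariant. It contains all points within $O(\sqrt\eta)$ of $y^0$, and hence every positive orbit enters it.

In this set $H$ is a strict Lyapunov function. It is proper in logarithmic coordinates and has its unique minimum at $y^*$. Therefore $y^*$ is asymptotically stable and attracts every positive orbit. This is Theorem~\ref{counter}(a).

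\end{document}
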